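# An Implicit Barrier with Repelling Nodes for Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit barrier of a linear semi-infinite program is the logarithmic barrier of those constraints at which the slack has a local minimum. It is a finite sum, but it jumps when local minimizers appear or disappear.

We replace the local minimizers by a fixed number $m$ of nodes that are attracted to small slacks and repel each other. Suppose that the program is strictly feasible, that the index set is an interval, and that the data are smooth with no nonzero nonnegative linear combination vanishing to infinite order. Then, for all large $m$, the nodes have a unique equilibrium, and a multiple of the resulting barrier is self-concordant with parameter $(2+o(1))m$. For analytic data we bound the required $m$.

Near a boundary point with nondegenerate active indices, the new barrier is a weighted implicit barrier plus a smooth function. From a centered starting point, a path-following method gains a digit of accuracy in $O(\sqrt m)$ iterations. Each iteration evaluates the data and their first derivatives at $m$ points only, yet every iterate satisfies all constraints.

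**AMS subject classification.** Primary: 90C34, 90C51.

**Key words.** Interior method, semi-infinite program, local reduction, Gauss quadrature.

## 1. Introduction

We consider the problem

$$\text{minimize } c^Tx\quad\text{s.t.}\quad d_x(t):=b(t)-a(t)^Tx\ge 0\quad\text{for } t\in\Omega=[0,1], \tag{1}$$

where $x\in\mathbb R^n$. Let $\mathcal S$ be its feasible set and $V$ the linear span of $a_1,\dots,a_n,b$.

**Assumption 1** *The data are $C^\infty$ on $\Omega$, the functions $a_1,\dots,a_n$ are linearly independent, and $d_x>0$ on $\Omega$ for some $x$.*

Then $\operatorname{int}(\mathcal S)=\{x\mid d_x>0\}$. A smooth convex function $F$ on this set is a $\vartheta$-self-concordant barrier [11] if it tends to infinity at the boundary and satisfies $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\vartheta F''$ along every line.

Jarre [6] compares two candidates,

$$\varphi(x)=\int_0^1\phi(d_x(t))\,dt\qquad\text{and}\qquad\hat\varphi(x)=-\sum_i\log d_x(\hat t_i(x)), \tag{2}$$

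where the $\hat t_i(x)$ are the local minimizers of $d_x$. He gives an example in which no $\phi$ makes the integral barrier $\varphi$ a self-concordant barrier. He proposes the implicit barrier $\hat\varphi$, which is based on local reduction [4], and leaves open how to cope with changes in the number of its terms.

These changes are a real obstacle. For

$$d_x(t)=(t-\tfrac12)^4+x_1(t-\tfrac12)^2+x_2,\qquad 0<x_2<1,$$

we have $\hat\varphi=-\log x_2$ when $x_1\ge0$, and $\hat\varphi=-2\log(x_2-x_1^2/4)$ when $x_1<0$ is small. Adding a multiple of $\varphi$ does not remove the jump.

We ask whether an implicit barrier can be self-concordant with a *fixed* number of terms. If $m$ indices were simply allowed to minimize the slack, they would all collect at one point. We therefore let them repel each other, and define

$$\Phi_m(x):=\max_{0<t_1<\dots<t_m<1}\Big\{W(T)-2\sum_{i=1}^m\log d_x(t_i)\Big\},\qquad T=(t_1,\dots,t_m), \tag{3}$$

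$$W(T):=4\sum_{i<j}\log(t_j-t_i)+\sum_{i}\log\big(t_i(1-t_i)\big). \tag{4}$$

As a maximum of convex functions, $\Phi_m$ is convex. Its smoothness is less clear, since the maximization is not concave and the wells of $\log d_x$ become arbitrarily deep and narrow near the boundary of $\mathcal S$.

**Assumption 2** *No nonzero nonnegative function in $V$ has a zero of infinite order in $\Omega$.*

This holds for all real analytic data. Under Assumptions 1 and 2 we show that every sufficiently large $m$ works simultaneously for all $x\in\operatorname{int}(\mathcal S)$: the maximization in (3) has only one stationary point, and a multiple of $\Phi_m$ is a self-concordant barrier.

The ingredients of (3) are classical. The maximizers are weighted Fekete points [14], and $W$ is an electrostatic energy of Stieltjes [15, §6.7]. Such problems arise as minimally supported D-optimal designs [7, 1]. For polynomial data of degree less than $2m$, the function $\Phi_m$ turns out to be the conjugate of Nesterov's Hankel barrier [10], up to a constant; see also [13]. Self-concordance in that case is due to Nesterov, and our proof starts from it.

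For other data, the universal barrier has parameter $n$ [11, 8], which is no larger than ours. It is defined by an $n$-dimensional integral, which Faybusovich [2] reduces to a Pfaffian of double integrals for Chebyshev systems. Papp [12] replaces the data by polynomial interpolants and solves a semidefinite program; there the degree must grow with the required accuracy. Van Rees and Wang [17] move finitely many indices within a simplex method for polynomial data, using a global search for new indices. The barrier (3) needs no integral, no Chebyshev property and no global search. It is a barrier for $\mathcal S$ itself, so $m$ does not depend on the accuracy.

Section 2 interprets the nodes as a Gauss rule and proves the basic estimate. Section 3 determines how many nodes suffice, and Section 4 establishes self-concordance. In Section 5 we recover both barriers (2) from $\Phi_m$. Section 6 gives the path-following method.

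## 2. The nodes as a Gauss rule

Let $\mathcal P$ be the space of real polynomials of degree less than $2m$, and let $e_t\in\mathcal P^*$ denote evaluation at $t$. With $v(t)=(1,t,\dots,t^{m-1})^T$ and $y\in\mathcal P^*$ we form the matrices

$$A(y)=y\big(t\,vv^T\big),\qquad B(y)=y\big((1-t)\,vv^T\big).$$

On the cone $\mathcal M=\{y\mid A(y)\succ0,\ B(y)\succ0\}$ we put

$$\Gamma(y)=-\log\det A(y)-\log\det B(y).$$

We use three classical facts.

- Every $q\in\mathcal P$ that is nonnegative on $\Omega$ equals $tu_1^2+(1-t)u_2^2$ with $\deg u_i<m$ (Markov–Lukács [15, §1.21]).
- Every $y\in\mathcal M$ has a unique Gauss representation [7]
$$y=\sum_{i=1}^m\lambda_ie_{t_i},\qquad\lambda_i>0,\quad 0<t_1<\dots<t_m<1. \tag{5}$$
The map $(\lambda,T)\mapsto y$ is a diffeomorphism onto $\mathcal M$.
- $\Gamma$ is a logarithmically homogeneous $2m$-self-concordant barrier [10, 11].

Let $\|z\|_y=\nabla^2\Gamma(y)[z,z]^{1/2}$, with dual norm $\|\cdot\|_y^*$ on $\mathcal P$, and let

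$$p_y:=-\nabla\Gamma(y)=t\,v^TA(y)^{-1}v+(1-t)\,v^TB(y)^{-1}v\in\mathcal P.$$

Then $y(p_y)=2m$ and $\|y\|_y=\|p_y\|_y^*=\sqrt{2m}$. The number $\|z\|_y^2$ is the sum of the squared Frobenius norms of $A(y)^{-1/2}A(z)A(y)^{-1/2}$ and its analogue for $B$. Hence $\|e_t\|_y\le p_y(t)$ for $t\in\Omega$. Also, $\|z\|_y\le1$ implies $\pm A(z)\preceq A(y)$ and $\pm B(z)\preceq B(y)$. For $q\in\mathcal P$ it follows that

$$|q|\le\|q\|_y^*\,p_y\ \text{ on }\Omega,\qquad\text{and}\qquad\|q\|_y^*\le y(q)\ \text{ if } q\ge0\text{ on }\Omega. \tag{6}$$

For any function $g$ on $\Omega$ we apply the Gauss rule (5) and define

$$Q(y,g):=\sum_i\lambda_i\,g(t_i),\qquad L(y,g):=\Gamma(y)+Q(y,g).$$

Vandermonde's formula gives $\Gamma(y)=-2\sum_i\log\lambda_i-W(T)$. For $d>0$, the function $L(y,d)$ is therefore stationary, and minimal, in $\lambda$ exactly when $\lambda_i=2/d(t_i)$. Writing $\Phi_m(d)$ for (3) with $d$ in place of $d_x$, we obtain

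$$\Phi_m(d)=2m(1-\log2)-\min_{y\in\mathcal M}L(y,d). \tag{7}$$

The extremum is attained, since $W\to-\infty$ at the boundary of its domain. Stationary points in (3) correspond bijectively to stationary points of $L(\cdot,d)$, and each of the latter satisfies $Q(y,d)=2m$.

Let $H_yg\in\mathcal P$ be the Hermite interpolant matching $g$ and $g'$ at the nodes of $y$. The Gauss rule is exact on $\mathcal P$, and $g-H_yg$ has double zeros at the nodes. With $D$ denoting differentiation in $y$, this gives

$$Q(y,g)=y(H_yg),\qquad DQ(y,g)[z]=z(H_yg). \tag{8}$$

For $g\in\mathcal P$ the function $Q(\cdot,g)$ is linear. The following lemma controls the departure from linearity, however close the nodes are and however unequal the weights. We write $\|\cdot\|$ for the maximum norm on $\Omega$, and $\|\zeta\|_{C^4}=\max_{j\le4}\|\zeta^{(j)}\|$.

**Lemma 1** *There is an absolute constant $K\ge1$ with the following property. If $P\in\mathcal P$ is nonnegative on $\Omega$, $\zeta\in C^4(\Omega)$, $y\in\mathcal M$ and $1\le k\le3$, then*

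$$\big|D^kQ(y,P\zeta)[z_1,\dots,z_k]\big|\le K\,\|\zeta\|_{C^4}\;y(P)\prod_{i=1}^k\|z_i\|_y. \tag{9}$$

*Proof.* By polarization we may take $z_i=z$ with $\|z\|_y=1$. By the Markov–Lukács theorem and the symmetry $t\leftrightarrow1-t$ we may take $P=t\,(\xi^Tv)^2$.

First let $\zeta=e^{\mathrm i\omega t}$ with $\omega$ real. Put $A_s=A(y+sz)$ and $E_s=A_s+B(y+sz)$. For real $|s|<1$, apply (5) to $y+sz$ and let $X$ be the matrix with rows $v(t_i)^T$. Then

$$A_s=X^T\operatorname{diag}(\lambda_it_i)X,\qquad E_s^{-1}A_s=X^{-1}\operatorname{diag}(t_i)X,$$

so that

$$Q(y+sz,P\zeta)=\xi^TA_s\exp(\mathrm i\omega E_s^{-1}A_s)\,\xi.$$

Write $A_s=A_0^{1/2}(I+sZ_A)A_0^{1/2}$ and $E_s=E_0^{1/2}(I+sZ_E)E_0^{1/2}$, and put $N=A_0^{1/2}E_0^{-1/2}$. The matrices $Z_A$, $Z_E$ and $N$ have spectral norm at most 1. With $\eta=A_0^{1/2}\xi$ we have $\eta^T\eta=y(P)$ and

$$Q(y+sz,P\zeta)=\eta^T(I+sZ_A)\,e^{\mathrm i\omega J_s}\eta,\qquad J_s:=N(I+sZ_E)^{-1}N^T(I+sZ_A).$$

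The right-hand side is holomorphic for complex $|s|<1$. The matrix $J_0$ is real symmetric, and $\|J_s-J_0\|_2\le2|s|/(1-|s|)$. On the disc $|s|\le1/(2+|\omega|)$ we thus have

$$\|e^{\mathrm i\omega J_s}\|_2\le e^{|\omega|\,\|J_s-J_0\|_2}\le e^2,$$

and the function is bounded by $12\,y(P)$. By Cauchy's estimate, its $k$-th derivative at $0$ is at most $12\,k!\,(2+|\omega|)^k\,y(P)$ in modulus.

A general $\zeta$ extends to a $2\pi$-periodic $C^4$ function of comparable norm. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy

$$\sum_\omega|\hat\zeta_\omega|(2+|\omega|)^3\le\text{const}\cdot\|\zeta\|_{C^4}.$$

The Fourier series converges in $C^3$, so we may sum the estimates term by term. ∎

## 3. The number of nodes

For $d>0$ let $|h|_d:=\|h/d\|$. We call $m$ **$\delta$-admissible** if for every positive $d\in V$ there is a $P\in\mathcal P$, with $0\le P\le d$ on $\Omega$, such that every $h\in V$ can be written as

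$$h=q+P\zeta,\qquad q\in\mathcal P,\qquad\|\zeta\|_{C^4}\le\frac{\delta}{4Km}\,|h|_d. \tag{10}$$

The factor $P$ makes the approximation error small wherever $d$ is small. The condition is invariant under scaling of $d$, so in verifying it we assume $\|d\|=1$. Then $\|h\|\le|h|_d$.

**Smooth data.** We use the division theorem of Malgrange and Mather in the following form [9], [5, §7.5]. Let $f\in C_c^\infty(\mathbb R)$, and let $P$ range over the real monic polynomials of degree $k$ near a given one. Then

$$f(t)=P(t)\,w_f(t,P)+R_f(t,P), \tag{11}$$

where $w_f$ and $R_f$ are $C^\infty$ in $(t,P)$ and $R_f$ is a polynomial in $t$ of degree less than $k$. (In [5] the coefficients of $P$ are small; rescaling $t$ reduces to that case.) We extend a basis of $V$ to $\mathbb R$ and make $w_f$ and $R_f$ linear in $f\in V$.

Let $g\in V$ be nonnegative with $\|g\|=1$. By Assumption 2 it has finitely many zeros $\tau_j\in\Omega$, of finite orders $k_j$. Put $\bar P=\prod_j(t-\tau_j)^{k_j}$ and $k=\sum_j k_j$. If $k=0$, take $\bar P=1$ and $R_f=0$.

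The polynomial $R_g(\cdot,\bar P)$ vanishes to order $k_j$ at each $\tau_j$, so it is zero. Hence $\bar w=w_g(\cdot,\bar P)$ has no zero in $\Omega$. Differentiating (11) at $\bar P$ in a direction $\dot P$ of degree less than $k$ gives

$$\dot R=-\dot P\bar w-\bar P\dot w.$$

If $\dot R=0$, then $\dot P$ vanishes to order $k_j$ at each $\tau_j$, so $\dot P=0$. The implicit function theorem now yields, for every $d\in V$ near $g$, a polynomial $P_d$ near $\bar P$ with $R_d(\cdot,P_d)=0$. Thus $d=P_d\,w_d$ with $w_d$ uniformly close to $\bar w$.

For positive $d$ near $g$, a fixed multiple $P$ of $P_d$ therefore satisfies $0<P\le d$. By (11), every $h\in V$ has the form

$$h=R+Pw,\qquad\deg R<k,\qquad\|w\|_{C^6}\le C\|h\|.$$

The functions $g$ form a compact set, so $k$ and $C$ are bounded independently of $d$. Apply Jackson's theorem to $w^{(4)}$ and integrate four times. For large $m$ this gives a polynomial $w_1$ of degree less than $2m-k$ with $\|w-w_1\|_{C^4}\le C'm^{-2}\|h\|$. Then (10) holds for all large $m$, with $q=R+Pw_1$ and $\zeta=w-w_1$.

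**Analytic data.** For $\rho>1$ let $\mathcal E_\rho$ be the open ellipse with foci $0,1$ whose semi-axes sum to $\rho/2$. Suppose that the data are holomorphic in $\mathcal E_\rho$ and that

$$\sup_{\mathcal E_\rho}|g|\le M\|g\|\qquad\text{for all } g\in V. \tag{12}$$

Put $\beta=1+\log M$ and fix $1<\rho_1<\rho_2<\rho_3<\rho$. The constants $C$ below depend only on $\rho$.

Let $d(t^*)=\|d\|=1$. Map $\mathcal E_\rho$ conformally onto the unit disc, sending $t^*$ to $0$. Jensen's formula shows that $d$ has $k\le C\beta$ zeros in $\overline{\mathcal E}_{\rho_2}$. Let $P_0$ be the real monic polynomial with these zeros.

We have $|P_0|\le C^k$ on $\Omega$ and $|P_0|\ge C^{-k}$ on $\partial\mathcal E_{\rho_3}$. Hence $d/P_0$ is bounded by $e^{C\beta}$ on $\mathcal E_{\rho_3}$, has no zero in $\mathcal E_{\rho_2}$, and has modulus at least $e^{-C\beta}$ at $t^*$. Harnack's inequality, applied to $C\beta-\log|d/P_0|$, gives $|d/P_0|\ge e^{-C\beta}$ on $\Omega$. So $P=\pm e^{-C\beta}P_0$ satisfies $0<P\le d$.

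By Hermite's interpolation formula, $h=R+Pw$ with $\deg R<k$ and

$$w(t)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal E_{\rho_3}}\frac{h(z)\,dz}{P(z)(z-t)}.$$

Thus $|w|\le e^{C\beta}\|h\|$ on $\mathcal E_{\rho_2}$. Truncating the Chebyshev series of $w$ at degree $2m-1-k$ leaves an error of at most $e^{C\beta}(\rho_1/\rho_2)^{2m-k}\|h\|$ on $\mathcal E_{\rho_1}$. By Cauchy's estimate, a bound of the same form holds in $C^4(\Omega)$. This gives (10) once $m\ge C(\beta+\log(1/\delta))$.

For polynomial data we may take $P=0$. We have proved the following.

**Theorem 1** *Let Assumption 1 hold and let $0<\delta\le1/50$.*

1. *Under Assumption 2, every sufficiently large $m$ is $\delta$-admissible.*
2. *Under (12), every $m\ge C_\rho\log(M/\delta)$ is $\delta$-admissible, where $C_\rho$ depends only on $\rho$.*
3. *If the data are polynomials of degree less than $2m$, then $m$ is $0$-admissible.*

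## 4. Self-concordance of the new barrier

From now on $m$ is $\delta$-admissible, with $0\le\delta\le1/50$. Fix a positive $d\in V$ and its polynomial $P$, and note that $y(P)\le Q(y,d)$. Let $h=q+P\zeta$ as in (10). For every $y\in\mathcal M$ with $y(P)\le4m$, Lemma 1 and (8) give

$$|h-q|\le\delta|h|_d\,d,\qquad\|H_yh-q\|_y^*\le\delta|h|_d, \tag{13}$$

$$\big|D^kQ(y,h)[z_1,\dots,z_k]\big|\le\delta|h|_d\prod_i\|z_i\|_y\qquad(k=2,3). \tag{14}$$

By (8), $DL(y,d)=H_yd-p_y$. When this gradient is small, the data at the nodes control a function on all of $\Omega$.

**Lemma 2** *If $\|H_yd-p_y\|_y^*\le1/4$, then $Q(y,d)\le3m$ and*

$$|h|_d\le\tfrac32\,\|H_yh\|_y^*\qquad\text{for all } h\in V. \tag{15}$$

*Proof.* We have $Q(y,d)=y(H_yd)\le2m+\sqrt{2m}/4\le3m$, so (13) applies. Let $q_d$ be the polynomial in (10) for $h=d$. By (6) and (13),

$$(\tfrac34-\delta)\,p_y\le q_d\le(1+\delta)\,d,$$

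and hence $p_y\le1.4\,d$. For general $h$, (6) and (13) give

$$|h|\le\big(\|H_yh\|_y^*+\delta|h|_d\big)p_y+\delta|h|_d\,d.$$

Thus $|h|_d\le1.4\|H_yh\|_y^*+2.4\,\delta|h|_d$, which implies (15). ∎

**Uniqueness of the nodes.** On the convex set $\{y\in\mathcal M\mid y(P)<4m\}$, inequality (14) with $h=d$ shows that

$$(1-\delta)\nabla^2\Gamma(y)\preceq D^2L(y,d)\preceq(1+\delta)\nabla^2\Gamma(y). \tag{16}$$

Every stationary point lies in this set, because it satisfies $Q(y,d)=2m$. So there is exactly one, $y=y(d)$. It is a nondegenerate minimizer and depends smoothly on $d$.

**The third derivative.** Let $\psi(s)=\Phi_m(d+sh)$ and $y(s)=y(d+sh)$, and put $z=y'(0)$. By (7), $\psi'(s)=-Q(y(s),h)$. Differentiating $DL(y(s),d+sh)=0$ twice at $s=0$ yields

$$D^2L\,z=-H_yh,\qquad D^2L\,y''(0)=-D^3L[z,z,\cdot]-2D^2Q(y,h)[z,\cdot].$$

It follows that

$$\psi''(0)=D^2L[z,z],\qquad\psi'''(0)=-D^3L[z,z,z]-3D^2Q(y,h)[z,z].$$

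By (16), $\psi''(0)\ge(1-\delta)\|z\|_y^2$ and $\|H_yh\|_y^*\le(1+\delta)\|z\|_y$. By (15), $|h|_d\le\frac32(1+\delta)\|z\|_y$. In particular, $\psi''(0)>0$ for $h\ne0$. The self-concordance of $\Gamma$ and (14) now give

$$|\psi'''(0)|\le\Big(2+\delta+\tfrac92\delta(1+\delta)\Big)\|z\|_y^3\le\frac{2(1+3\delta)}{(1-\delta)^{3/2}}\,\psi''(0)^{3/2}.$$

Since $(1+3\delta)^2(1-\delta)^{-3}\le1+10\delta$, the function $(1+10\delta)\Phi_m$ satisfies the third-order condition.

**The parameter.** We have $\Phi_m(\alpha d)=\Phi_m(d)-2m\log\alpha$. Hence $\nabla\Phi_m[h]=-\nabla^2\Phi_m[d,h]$ and $\nabla^2\Phi_m[d,d]=2m$. The Cauchy–Schwarz inequality gives $\psi'(0)^2\le2m\,\psi''(0)$.

**The barrier property.** Let $d$ tend to a function $\bar d\ge0$ with a zero $\tau$. Then $\liminf\Phi_m(d)$ is at least the supremum in (3) for $\bar d$. If $0<\tau<1$, a node at $\tau$ makes this supremum infinite. If $\tau=0$, then $\bar d(t)\le Ct$, so $\log t_1-2\log\bar d(t_1)\to\infty$ as $t_1\to0$. The case $\tau=1$ is symmetric.

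Restricting to $d=d_x$, we arrive at the main result.

**Theorem 2** *Let Assumption 1 hold and let $m$ be $\delta$-admissible, $0\le\delta\le1/50$. For every $x\in\operatorname{int}(\mathcal S)$, the maximization in (3) has exactly one stationary point. It is a nondegenerate maximizer and depends smoothly on $x$. The function $(1+10\delta)\Phi_m$ is a $\vartheta$-self-concordant barrier for $\mathcal S$ with $\vartheta=2m(1+10\delta)$.*

*In particular, under Assumptions 1 and 2, the function $\frac65\Phi_m$ is a self-concordant barrier for all sufficiently large $m$.*

### Discussion

The derivatives have the same structure as those of $\hat\varphi$:

$$\nabla\Phi_m(x)=2\sum_i\frac{a(t_i)}{d_x(t_i)},\qquad\nabla^2\Phi_m(x)=2\sum_i\frac{a(t_i)a(t_i)^T}{d_x(t_i)^2}+U^T\Sigma^{-1}U.$$

Here $U$ has rows $2(a/d_x)'(t_i)^T$, and $-\Sigma$ is the Hessian in $T$ of the function maximized in (3). The matrix $\Sigma$ replaces the second derivatives $d_x''(\hat t_i)$, which may vanish and are truncated in [6]. It is always positive definite.

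The Hessian has rank at most $2m$, so the conclusion of Theorem 2 requires $m\ge n/2$. For the cone of nonnegative polynomials of degree at most $N$ we have $n=N+1$ and $M\le\rho^N$. Hence the count in part 3 of Theorem 1 cannot be lowered, and neither can the order $\log M$ in part 2.

As a nonpolynomial example, let the data be combinations of $N$ exponentials $e^{\omega t}$ with complex $|\omega|\le\Lambda$. Tijdeman's estimate [16] gives $\max_{|z|\le4}|g|\le2^Ne^{6\Lambda}\max_{|z|\le2}|g|$. The two-constants theorem in the slit disc $\{|z|<4\}\setminus\Omega$ then gives $\log M=O(N+\Lambda)$ for $\rho=2$. So $O(N+\Lambda)$ nodes suffice, however close the frequencies are.

Assumption 2 cannot be omitted. Let $b\equiv0$, and let a nonzero $g\ge0$ in $V$ vanish to infinite order at $\tau$. Fix a positive $d\in V$. If $\alpha\Phi_m$ were a self-concordant barrier, the bound [6, (7)] for barriers on a half-line would give

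$$\Phi_m(d+sg)\le-\alpha^{-1}\log s+C\qquad\text{for large } s.$$

But $d+sg$ remains bounded on an interval of length $s^{-1/N}$ next to $\tau$. Equally spaced nodes in this interval give $\Phi_m(d+sg)\ge-(2m^2/N)\log s-C_N$. For large $N$ these bounds contradict each other.

## 5. Comparison with the implicit and the integral barrier

Let $\bar x\in\partial\mathcal S$, and let $\tau_1,\dots,\tau_\ell$ be the zeros of $\bar d=d_{\bar x}$. We call them *nondegenerate* if each is an interior zero of order $k_j=2$ or an endpoint zero of order $k_j=1$. Assume this. For $x$ near $\bar x$, the slack then has one local minimizer $\hat t_j(x)$ near each $\tau_j$, and the values $\hat d_j(x)=d_x(\hat t_j(x))$ are smooth in $x$. We show that these values account for the whole singularity of $\Phi_m$.

Put $k=\sum_jk_j$. Letting $d\to\bar d$ in the first inequality of (13), with $h=d$, gives a $q\in\mathcal P$ with $|\bar d-q|\le\delta\bar d$. Hence $k<2m$, and consequently $\ell\le m$.

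**Coordinates.** Let $\Pi=\prod_j|t-\tau_j|^{k_j}$, which agrees with a polynomial on $\Omega$. Let $\mathcal F\subset\mathcal P$ be the space of its multiples. Choose a complement $Y$ of the annihilator of $\mathcal F$ in $\mathcal P^*$. Let $Y_+$ consist of those $\tilde y\in Y$ that are positive on all nonzero nonnegative members of $\mathcal F$. We write

$$y=\sum_j\kappa_j^{-1}e_{s_j}+\tilde y,\qquad\tilde y\in Y_+. \tag{17}$$

Here $s_j$ varies near $\tau_j$ for an interior zero, and $s_j=\tau_j$ for an endpoint. For $\kappa_j>0$, the $2m$ variables $(\kappa,s,\tilde y)$ are local coordinates on $\mathcal P^*$.

Let $U_A$ be the space of polynomials of degree less than $m$ that vanish at all $\tau_j\ne0$. Define $U_B$ likewise with $\tau_j\ne1$. By the Markov–Lukács theorem, the nonnegative members of $\mathcal F$ are exactly the polynomials $tu_1^2+(1-t)u_2^2$ with $u_1\in U_A$ and $u_2\in U_B$. They span $\mathcal F$. Therefore

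$$\Gamma_0(\tilde y):=-\log\det A(\tilde y)|_{U_A}-\log\det B(\tilde y)|_{U_B}$$

is a barrier for $Y_+$ with positive definite Hessian. It is logarithmically homogeneous of degree $2m-k$.

For small $\kappa>0$ the point (17) lies in $\mathcal M$. The product $\det A(y)\prod_{\tau_j\ne0}\kappa_j$ is a polynomial in $(\kappa,s,\tilde y)$. At $\kappa=0$, $s=\tau$ it is a positive constant times $\det A(\tilde y)|_{U_A}$. The analogous statement holds for $B$. Thus $\Gamma(y)-\sum_jk_j\log\kappa_j$ extends smoothly across $\kappa=0$, and at $\kappa=0$, $s=\tau$ it equals $\Gamma_0$ up to a constant.

**The quadrature term.** The monic polynomial $\chi$ whose zeros are the nodes of $y$ is characterized by $y(\chi u)=0$ for $\deg u<m$. With auxiliary unknowns $\sigma_j$, this is the square linear system

$$\tilde y(\chi u)+\sum_j\sigma_ju(s_j)=0\quad(\deg u<m),\qquad\chi(s_j)=\kappa_j\sigma_j.$$

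It is nonsingular at $\kappa=0$, $s=\tau$. Indeed, a solution $(u_0,\sigma)$ of the homogeneous system has $u_0^2\in\mathcal F$ and $\tilde y(u_0^2)=0$. So $u_0=0$, and then $\sigma=0$ since $\ell\le m$. Hence $\chi$ and $\sigma$ extend smoothly across $\kappa=0$.

By (11), $d_x=\chi^2w+R$ with $R\in\mathcal P$, smoothly in all variables. Therefore

$$Q(y,d_x)=y(R)=\sum_j\Big(\frac{d_x(s_j)}{\kappa_j}-\kappa_j\sigma_j^2\,w(s_j)\Big)+\tilde y(R).$$

Altogether,

$$L(y,d_x)=\sum_j\Big(k_j\log\kappa_j+\frac{d_x(s_j)}{\kappa_j}\Big)+G(\kappa,s,\tilde y,x), \tag{18}$$

where $G$ is smooth near each point $(0,\tau,\tilde y,\bar x)$ with $\tilde y\in Y_+$.

**The limiting problem.** Up to a constant, $G_0(\tilde y):=G(0,\tau,\tilde y,\bar x)$ equals $\Gamma_0+Q_0$, where $Q_0(\tilde y)$ is the limit of $Q(y,\bar d)$ for $s=\tau$ and $\kappa\downarrow0$. The function $Q_0$ is positively homogeneous of degree one.

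Since $\bar d\ge\alpha\Pi$ for some $\alpha>0$, we have $Q_0(\tilde y)\ge\alpha\,\tilde y(\Pi)$. Moreover, $\tilde y(\Pi)$ dominates a norm on $Y_+$, because $\Pi$ is interior to the nonnegative cone of $\mathcal F$. So $G_0$ attains its minimum at some $\tilde y^*\in Y_+$, and homogeneity gives $Q_0(\tilde y^*)=2m-k$.

For $\tilde y=\tilde y^*$, $s=\tau$ and small $\kappa>0$, we thus have $Q(y,\bar d)<4m$. Apply (16) to $d_x$ and let $x\to\bar x$ from the interior. Then restrict to $Y$ and let $\kappa\downarrow0$. The result is

$$\nabla^2G_0(\tilde y^*)\succeq(1-\delta)\nabla^2\Gamma_0(\tilde y^*)\succ0.$$

**The minimizer.** After clearing denominators, the stationarity conditions for (18) are

$$k_j\kappa_j-d_x(s_j)+\kappa_j^2\,G_{\kappa_j}=0,\qquad d_x'(s_j)+\kappa_j\,G_{s_j}=0,\qquad G_{\tilde y}=0.$$

The middle equation occurs for interior zeros only. The system is solved by $(0,\tau,\tilde y^*)$ at $x=\bar x$. Its Jacobian there is block triangular, with diagonal blocks $\operatorname{diag}(k_j)$, $\operatorname{diag}(\bar d''(\tau_j))$ and $\nabla^2G_0(\tilde y^*)$. So it has a smooth solution for all $x$ near $\bar x$.

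By the middle equation, $s_j-\hat t_j$ is $\kappa_j$ times a smooth function of $x$. Hence $d_x(s_j)-\hat d_j$ is $\kappa_j^2$ times a smooth function. The first equation then gives $\hat d_j=\kappa_j(k_j+\kappa_j\gamma_j)$ with $\gamma_j$ smooth.

For $x\in\operatorname{int}(\mathcal S)$ near $\bar x$, all $\kappa_j$ are therefore positive, and (17) is the unique stationary point $y(d_x)$. In (18), both $d_x(s_j)/\kappa_j$ and $\log(\kappa_j/\hat d_j)$ extend smoothly. Together with (7), this proves the next theorem.

**Theorem 3** *Under the hypotheses of Theorem 2, let $\bar x\in\partial\mathcal S$ have only nondegenerate active indices. Then, for $x\in\operatorname{int}(\mathcal S)$ near $\bar x$,*

$$\Phi_m(x)=-\sum_{j=1}^{\ell}k_j\log d_x(\hat t_j(x))+\Psi(x),$$

*where $\Psi$ is $C^\infty$ in a full neighborhood of $\bar x$.*

### Discussion

Theorem 3 settles the local behavior of the central path at a regular solution. Suppose in addition that:

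- the vectors $a(\tau_j)$ are linearly independent;
- $c+\sum_j\bar\nu_ja(\tau_j)=0$ with all $\bar\nu_j>0$;
- no $\xi\ne0$ is orthogonal to all $a(\tau_j)$ and to all $a'(\tau_j)$ with $\tau_j$ interior.

For small $\mu>0$, the minimizer $x(\mu)$ of $c^Tx+\mu\Phi_m(x)$ is determined by

$$c+\mu\nabla\Psi(x)-\sum_j\nu_j\nabla\hat d_j(x)=0,\qquad\nu_j\,\hat d_j(x)=k_j\mu.$$

Here $\nabla\hat d_j(\bar x)=-a(\tau_j)$. The matrix $-\nabla^2\hat d_j(\bar x)$ equals $a'(\tau_j)a'(\tau_j)^T/\bar d''(\tau_j)$ for interior zeros and vanishes for endpoints. So the Jacobian in $(x,\nu)$ is nonsingular at $(\bar x,\bar\nu)$, $\mu=0$. As in the finite case [3], the path $x(\mu)$ is $C^\infty$ up to and including $\mu=0$.

The integral barrier appears when $m$ grows. By Stieltjes' theorem [15, §6.7], $W$ is maximized by the Chebyshev nodes $t_i^0=\sin^2\frac{(2i-1)\pi}{4m}$. If $T$ maximizes (3) for a fixed $x\in\operatorname{int}(\mathcal S)$, then

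$$-2\sum_i\log d_x(t_i^0)\le\Phi_m(x)-W(T^0)\le-2\sum_i\log d_x(t_i).$$

Also $W(T)\ge W(T^0)-O(m)$. Hence the nodes $T$ are asymptotically Fekete points, and they share the limiting arcsine distribution of $T^0$ [14]. Consequently,

$$\lim_{m\to\infty}\frac{\Phi_m(x)-W(T^0)}{2m}=-\int_0^1\frac{\log d_x(t)}{\pi\sqrt{t(1-t)}}\,dt.$$

## 6. A path-following method

It is not necessary to solve (3) at each iterate; we can update $x$ and the nodes together. For $x\in\operatorname{int}(\mathcal S)$, $y\in\mathcal M$ and $\mu>0$ define

$$r_1=\|H_yd_x-p_y\|_y^*,\qquad r_2=\max_{\xi\ne0}\frac{|c^T\xi/\mu+Q(y,a^T\xi)|}{\|H_y(a^T\xi)\|_y^*},\qquad r=r_1+r_2.$$

By Lemma 2, the denominator is positive when $r_1\le1/4$. A *step* replaces $(x,y)$ by $(x^+,y^+)=(x+\Delta x,\,y+z)$, where

$$\begin{aligned}\nabla^2\Gamma(y)\,z-H_y(a^T\Delta x)&=p_y-H_yd_x,\\ z(H_ya_j)&=-c_j/\mu-Q(y,a_j)\qquad(j=1,\dots,n).\end{aligned} \tag{19}$$

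This is the Newton step for the Hankel barrier, with the data replaced by their Hermite interpolants at the current nodes.

**One step.** Suppose that $r\le1/5$. Put $d=d_x$, $h=-a^T\Delta x$ and $d^+=d+h$. Equip $\mathcal P$ with the inner product of $\|\cdot\|_y^*$, and let $\mathcal N$ be the span of the $H_ya_j$.

The second line of (19) prescribes the component of $\nabla^2\Gamma(y)z$ in $\mathcal N$, and this component has norm $r_2$. The first line then determines the orthogonal component and $H_yh$. Thus (19) has a unique solution, and

$$\|z\|_y\le r,\qquad\|H_yh\|_y^*\le r.$$

Hence $y^+\in\mathcal M$. By Lemma 2, $|h|_d\le0.3$, so $x^+\in\operatorname{int}(\mathcal S)$ and $|d^+|_d\le1.3$.

By (6) and Lemma 2, the polynomial $P$ belonging to $d$ satisfies $(y+\theta z)(P)\le3m(1+r)\le4m$ for $0\le\theta\le1$. So (14) holds along the segment from $y$ to $y^+$. By the self-concordance of $\Gamma$, the local norms on this segment differ from those at $y$ by a factor of at most $1/(1-r)$. Integrating (14) gives, for $g\in V$,

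$$\|H_{y^+}g-H_yg\|_y^*\le\frac{\delta|g|_d\,r}{(1-r)^2},\qquad|Q(y^+,g)-Q(y,g)-z(H_yg)|\le\frac{\delta|g|_d\,r^2}{2(1-r)^2}. \tag{20}$$

The first line of (19) shows that

$$H_{y^+}d^+-p_{y^+}=\big(H_{y^+}d^+-H_yd^+\big)+\big(\nabla\Gamma(y^+)-\nabla\Gamma(y)-\nabla^2\Gamma(y)z\big).$$

By self-concordance, the last bracket has $\|\cdot\|_y^*$-norm at most $r^2/(1-r)$. Therefore

$$r_1^+\le\frac{1.3\,\delta\,r}{(1-r)^3}+\frac{r^2}{(1-r)^2}\le0.073.$$

Lemma 2 now applies at the new point, and gives $|g|_d\le1.3\,|g|_{d^+}\le2\|H_{y^+}g\|_{y^+}^*$. By the second line of (19) and by (20), $r_2^+\le\delta r^2/(1-r)^2\le0.002$. Thus $r^+\le0.075$.

**Changing $\mu$.** We have $|Q(y,g)|\le\sqrt{2m}\,\|H_yg\|_y^*$. Multiplying $1/\mu$ by $1\pm\gamma$ therefore increases $r_2$ by at most $\gamma(r_2+\sqrt{2m})$. For $\gamma=1/(16\sqrt m)$, a point with $r\le1/10$ has $r\le1/5$ after this change.

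**The objective value.** Let $r\le1/10$ and $x'\in\mathcal S$. Write $g=d_{x'}=q+P\zeta$ as in (10). Both $q+\|\zeta\|P$ and $P$ are nonnegative, so (6) gives

$$\|q\|_y^*\le y(q)+2\|\zeta\|\,y(P)\le Q(y,g)+3\delta|g|_d.$$

With (13) and (15) we get $\|H_yg\|_y^*\le Q(y,g)+6\delta\|H_yg\|_y^*$, and so $\|H_yg\|_y^*\le2Q(y,g)$. The definition of $r_2$, with $\xi=x'-x$, now yields

$$\frac{c^T(x-x')}{\mu}\le Q(y,d)-Q(y,g)+\frac1{10}\Big(\sqrt{2m}+\frac1{10}+2Q(y,g)\Big)\le4m.$$

These three estimates combine as follows.

**Theorem 4** *Under the hypotheses of Theorem 2, let $x\in\operatorname{int}(\mathcal S)$, $y\in\mathcal M$ and $\mu_0>0$ satisfy $r\le1/10$. Repeatedly divide $\mu$ by $1+1/(16\sqrt m)$ and take one step (19). Then every iterate lies in $\operatorname{int}(\mathcal S)$, and its objective value exceeds the optimal value by at most $4m\mu$. Accuracy $\varepsilon\le m\mu_0$ is reached after $O(\sqrt m\,\log(4m\mu_0/\varepsilon))$ iterations.*

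*Each iteration requires one symmetric eigenvalue problem of order $m$, the values of $a,b,a',b'$ at the resulting $m$ nodes, and one linear system of order $2m+n$.*

### Discussion

If $\mathcal S$ is bounded, a starting point can be obtained from any $x^0\in\operatorname{int}(\mathcal S)$ by the usual auxiliary path. Divide the constraints by $d_{x^0}$, so that $d_{x^0}\equiv1$, and choose $m$ admissible for the rescaled data. Then $y^0=2\sum_ie_{t_i^0}$ gives $r=0$ for $\mu=1$ and the objective $c^0=-Q(y^0,a)$.

Let $R_0$ bound $\|d_x\|$ on $\mathcal S$, and let $\Theta$ bound the variation of $c^Tx$ on $\mathcal S$. At any iterate, (15) gives

$$|(c^0)^T\xi|\le3mR_0\,\|H_y(a^T\xi)\|_y^*,\qquad|c^T\xi|\le\tfrac32\Theta\,\|H_y(a^T\xi)\|_y^*.$$

Run the method for $c^0$ with increasing $\mu$ until $\mu\ge300\,mR_0$. This takes $O(\sqrt m\log(2mR_0))$ steps. Replacing $c^0/\mu$ by $c/\mu_0$, with $\mu_0=150\,\Theta$, then increases $r$ by at most $0.02$, so Theorem 4 applies.

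The method assumes exact arithmetic and a known admissible $m$. For data that are only smooth, Theorem 1 gives no explicit value of $m$. We have not tested the method numerically. The proofs rely on Gauss quadrature and do not cover index sets of higher dimension.

## References

[1] H. Dette and M. Trampisch, "A general approach to D-optimal designs for weighted univariate polynomial regression models", SFB 823 Discussion Paper 20/2009.

[2] L. Faybusovich, "Self-concordant barriers for cones generated by Chebyshev systems", *SIAM J. Optim.* 12 (2002), 770–781.

[3] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (Wiley, New York, 1968).

[4] R. Hettich and K.O. Kortanek, "Semi-infinite programming: Theory, methods, and applications", *SIAM Review* 35 (1993), 380–429.

[5] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983).

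[6] F. Jarre, "Comparing two interior-point approaches for semi-infinite programs", preprint, Universität Trier (1999).

[7] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience, New York, 1966).

[8] Y.T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant", arXiv:1809.03011.

[9] J.N. Mather, "Stability of $C^\infty$ mappings: I. The division theorem", *Ann. of Math.* 87 (1968), 89–104.

[10] Yu. Nesterov, "Squared functional systems and optimization problems", in *High Performance Optimization* (Kluwer, Dordrecht, 2000), 405–440.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[12] D. Papp, "Semi-infinite programming using high-degree polynomial interpolants and semidefinite programming", *SIAM J. Optim.* 27 (2017), 1858–1879.

[13] D. Papp and S. Yıldız, "Sum-of-squares optimization without semidefinite programming", *SIAM J. Optim.* 29 (2019), 822–851.

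[14] E.B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, Berlin, 1997).

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, Providence, 1975).

[16] R. Tijdeman, "On the number of zeros of general exponential polynomials", *Indag. Math.* 33 (1971), 1–7.

[17] B.C. van Rees and D. Wang, "An algorithm for polynomial linear programs", arXiv:2612.17534 (2026).
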